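\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1 -}}
\newcommand{\done}{\hfill$\Box$}
\begin{document}
\title{When is Bayes linear analysis exact? Normality from linear prediction in finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}\large\textbf{ABSTRACT}\end{center}
A Bayes linear analysis is exact for a probability distribution if adjusted and conditional expectations agree, whichever members of the collection are observed. For one exchangeable group, exactness allows any marginal distribution. We show that such freedom is exceptional. Suppose that the partial correlation graph of $p$ quantities is connected and that $k$ of them form a core, an explicit condition which five quantities satisfy for almost every variance matrix. Then all finite moments of an exact distribution, up to order $p-k+3$, are those of an elliptical distribution. We assume no likelihood, no independence or exchangeability, and nothing about conditional variances. For fixed $k$ the order is sharp up to an additive constant, and when no partial correlation vanishes we identify all the exceptions. Under sub-Gaussian moment growth, linear combinations lie within $O(p^{-1/2})$ of a common scale mixture of normals, and lattice-valued examples attain this rate. The results cover correlated finite co-exchangeable populations, even with only two individuals in each group. They also show that a stationary ergodic nearest-neighbour conditional autoregression with finite moments, in two or more dimensions, must be normal.
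\end{quote}
\textit{Some key words}: Bayes linear methods; co-exchangeability; conditional autoregression; elliptical distribution; finite population sampling; linear posterior expectation; quasi-invariant polynomial.

\section{Introduction}

A Bayes linear analysis needs only means, variances and covariances. Its adjusted expectations are conditional expectations when the quantities are jointly normal (Hartigan, 1969), and it is natural to ask how far beyond the normal this agreement extends. In this paper we study the question for a finite collection of observable quantities with a general variance matrix.

For a single exchangeable group the agreement extends a long way. It holds for exponential families with conjugate priors (Jewell, 1974; Diaconis and Ylvisaker, 1979), and for P\'olya urns with an arbitrary marginal distribution (Ericson, 1969; Blackwell and MacQueen, 1973). Fortini and Petrone (2024) review such results, and Astfalck et al.\ (2024) draw on them to note that Bayes linear updating is not confined to normal models. Shaw and Goldstein (2017) analyse several finite populations whose means are correlated, so that a sample from one is informative about the others. They observe that their results agree with those of a multivariate normal model. We shall prove that, apart from a random scale and an error which vanishes as the total population grows, each of their canonical variables has no other exact model with light tails.

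Earlier characterisations of normality use stronger hypotheses. Goel and DeGroot (1980) work within a regression model with additive errors. Hardin (1982) and Eaton (1986) obtain elliptical symmetry by requiring linear regressions for all linear combinations, whereas we condition only on the quantities themselves. The closest result is that of Bryc and Pluci\'nska (1985): under conditions on the correlations, an infinite sequence with linear regressions and \emph{constant conditional variances} is normal. Their argument, like ours, is an induction on moments. Even with constant conditional variances, a finite collection need not be normal (Nguyen et al., 1996). Collections for which only the regressions are prescribed were studied by Hammersley (1967) and Kingman (1986), and include the conditional autoregressions of Besag (1974). On the line there are many non-normal examples (Bryc, 2001). We show that linearity alone is very restrictive once the variance matrix contains one small configuration of a common kind. Each further quantity connected to it fixes at least one further order of moments.

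Section \ref{sec:exact} turns exactness into a condition on polynomials. Section \ref{sec:main} gives the main theorem and examines its sharpness. Section \ref{sec:dist} passes from moments to distributions, for finite and then infinite collections. Section \ref{sec:coex} treats co-exchangeable populations and the examination example of Shaw and Goldstein (2017). Proofs are collected in the appendix.

\section{Bayes linear methods and exactness \label{sec:exact}}

Let $X=(X_1,\ldots,X_p)$ be centred, with positive definite variance matrix $\Sigma=(\sigma_{ij})$, and put $\Omega=(\omega_{ij})=\Sigma^{-1}$. The linear combinations of the $X_i$ form a Euclidean space $\langle X\rangle$ with inner product $(y,y')=Cov(y,y')$ and norm $|y|$. For a subcollection $X_T$, the adjusted expectation $E_{X_T}(y)$ is the orthogonal projection of $y$ on $\langle X_T\rangle$; see Goldstein and Wooff (2007).

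\begin{Def}
A distribution for $X$ with mean zero and variance $\Sigma$ is exact if $E(y\mid X_T)=E_{X_T}(y)$ for all $y\in\langle X\rangle$ and all $T$. It is elliptical to order $d$ if, for each $k\le d$, $E(y^k)$ is finite and depends on $y$ only through $Var(y)$.
\end{Def}

The second property says that the joint moments of each order $k\le d$ are a common multiple of the corresponding normal moments. Every elliptical distribution with variance $\Sigma$ is exact, so the multiples cannot be determined.

Put $z_i=\sum_j\omega_{ij}X_j$. Then $(z_i,z_j)=\omega_{ij}$, and the hyperplane $z_i^\perp$ is spanned by $X_{-i}=\{X_j:j\ne i\}$. For a set of indices $J$, let $V_J$ be the span of $\{z_j:j\in J\}$ and let $\Omega_J$ be the corresponding principal submatrix. We write $\partial_z$ for differentiation in the direction $z$.

\begin{Def}
A polynomial $F$ on $V_J$ is admissible for $J$ if, for every $j\in J$,
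\begin{equation}
\partial_{z_j}F=0\quad\mbox{on } z_j^\perp. \label{eq:adm}
\end{equation}
It is radial if it is a polynomial in $R=|y|^2$. We denote by $\kappa(J)$ the least degree of a homogeneous admissible polynomial which is not radial, and put $\kappa=\kappa(\{1,\ldots,p\})$.
\end{Def}

Radial polynomials are always admissible. Condition (\ref{eq:adm}) is the first-order quasi-invariance of Chalykh and Veselov (1990), here imposed on an arbitrary basis.

\begin{Lem} \label{lem:poly}
1. A distribution with mean zero and variance $\Sigma$ is exact if and only if $E(z_i\mid X_{-i})=0$ for every $i$.

2. If $d<\kappa$, every exact distribution with finite moments of order $d$ is elliptical to order $d$.

3. If $\kappa\ge3$, there is an exact distribution with normal tails which is not elliptical to order $\kappa$.
\end{Lem}

Thus $\kappa$ is the first order at which exactness leaves any freedom of shape.

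\section{The moments determined by exactness \label{sec:main}}

\subsection{Cores}

The graph of $\Omega$ joins distinct $i$ and $j$ when $\omega_{ij}\ne0$, that is, when their partial correlation is non-zero. As in factor analysis, a \emph{tetrad} is a difference $\omega_{ij}\omega_{kl}-\omega_{il}\omega_{kj}$ with $i,j,k,l$ distinct. All tetrads vanish for an exchangeable group. A second source of non-normal exact distributions is the following.

\begin{Def}
A set $J$ is of root type if there are mutually orthogonal non-zero vectors $f_a$, in a Euclidean space containing $V_J$, such that each $z_j$, $j\in J$, is a multiple of some $f_a$ or some $f_a\pm f_b$.
\end{Def}

To see the connection, let the $L_a$ be independent increments, over durations $\tau_a=|f_a|^{-2}$, of any symmetric L\'evy process with unit variance rate. Identify $f_a$ with $L_a/\tau_a$. The identity $E(L_a/\tau_a-L_b/\tau_b\mid L_a+L_b)=0$, together with symmetry, makes the resulting distribution exact. Configurations of this kind, and the associated power sums, occur in the theory of deformed root systems (Sergeev and Veselov, 2004).

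\begin{Def} \label{def:core}
A set $K$ of at least five indices is a core if

(a) the graph on $K$ is connected, and remains so when any one vertex is deleted;

(b) for each $i\in K$, row $i$ of $\Omega_K$ or of $\Omega_K^{-1}$ has at least three non-zero off-diagonal entries;

(c) some tetrad of $\Omega_K$ is non-zero;

(d) $K$ is not of root type.
\end{Def}

These conditions involve only $\Omega_K$. They hold for almost every positive definite $5\times5$ matrix. In particular, connected sets of root type form finitely many families with at most 11 parameters, against 15 in general. When partial correlations are non-negative, cores can be read from the graph.

\begin{Lem} \label{lem:cycle}
Suppose that $|K|\ge4$, that a cycle passes through all the vertices of $K$, and that, after changing the signs of some $X_i$, the off-diagonal entries of $\Omega_K$ are non-positive. Then (a), (b) and (d) hold. If two vertices of $K$ are not adjacent, then (c) holds as well.
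\end{Lem}

\subsection{The main theorem}

\begin{Theo} \label{theo:main}
If the graph of $\Omega$ is connected and contains a core $K$, then
\[
\kappa\ \ge\ p-|K|+4.
\]
Hence, for $d\le p-|K|+3$, every exact distribution with finite moments of order $d$ is elliptical to order $d$.
\end{Theo}

Outside the core nothing is required except connectedness, and the correlations may be arbitrarily weak. The theorem also applies after data have been observed. If $J$ is the set of unobserved indices and $T$ its complement, then $y\mapsto E(y^d\mid X_T)$ is almost surely admissible for $J$. So, if $J$ is connected and contains a core $K$, posterior central moments up to order $|J|-|K|+3$ depend on a linear combination only through its adjusted variance.

\subsection{Sharpness and the exceptional specifications}

\begin{Theo} \label{theo:sharp}
1. If there is a vertex of $K$ which is the only neighbour of every vertex outside $K$, then $\kappa\le p+|K|$.

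2. If $p\ge3$ then $\kappa\le2p-2$. If $p\ge8$ then $\kappa\ge2p-9$ for almost every $\Omega$.

3. Suppose that $p\ge5$ and that no entry of $\Omega$ is zero. If all tetrads vanish, or if $\{1,\ldots,p\}$ is of root type, then $\kappa\le4$. In every other case $\kappa\ge p-24$.
\end{Theo}

The first part shows that, for a core of fixed size, Theorem \ref{theo:main} can be improved only by an additive constant. The second gives the typical value of $\kappa$ to the same accuracy. The third is a dichotomy for specifications without zero partial correlations. Either freedom already appears in the skewness or kurtosis, which happens in two explicit families, or it does not appear until order about $p$.

\section{From moments to distributions \label{sec:dist}}

\subsection{Finite collections}

Let $S=X^T\Omega X/p$, and let $\xi$ be standard normal and independent of $X$. Write $\|y\|_d=(E|y|^d)^{1/d}$. The Wasserstein distance $d_W(y,y')$ is the supremum of $|Ef(y)-Ef(y')|$ over functions with Lipschitz constant one.

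\begin{Theo} \label{theo:rate}
Under the hypotheses of Theorem \ref{theo:main}, let $d$ be even with $2\le d\le p-|K|+3$, and let $X$ be exact with finite moments of order $d$. Every $y\in\langle X\rangle$ with unit variance takes more than $d/2$ values, and satisfies
\[
d_W(y,S^{1/2}\xi)\ \le\ 23\,\frac{\|y\|_d}{d}+\Big(\frac2p\Big)^{1/2}.
\]
\end{Theo}

For a core of bounded size and $\|y\|_d=O(d^{1/2})$, the largest permitted $d$ gives the bound $O(p^{-1/2})$. The next result shows that discrete exact distributions exist at just this scale.

\begin{Theo} \label{theo:lattice}
Let $p\ge3$, let $\Sigma$ be arbitrary, and let $h_i>0$ satisfy $h_i^2\le6/(p\,\omega_{ii})$. Every translate of $h_1\mathbb Z\times\cdots\times h_p\mathbb Z$ supports an exact distribution with $\|y\|_d\le2d^{1/2}|y|$ for all $y$ and all even $d\le2p$. If $h_i^2=6/(p\,\omega_{ii})$ then, for an absolute constant $c>0$,
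\[
d_W(\sigma_{ii}^{-1/2}X_i,\ S^{1/2}\xi)\ \ge\ c\,(p\,\sigma_{ii}\omega_{ii})^{-1/2}.
\]
\end{Theo}

So the rate $p^{-1/2}$ is optimal whenever $\sigma_{ii}\omega_{ii}$ stays bounded. In particular, integer-valued data admit an exact model if the adjusted variance $1/\omega_{ii}$ of each quantity, given the others, is at least $p/6$.

\subsection{Infinite collections}

\begin{Theo} \label{theo:inf}
Let $\Omega$ be a symmetric matrix on a countably infinite set, with finitely many non-zero entries in each row and positive definite finite principal submatrices. Suppose that its graph is connected and contains a core. Let the $X_i$ have finite moments of all orders, put $Z_i=\sum_j\omega_{ij}X_j$, and suppose that $E(Z_i\mid X_{-i})=0$ for every $i$. Then there is a random variable $S\ge0$ such that, given $S$, the $Z_i$ are jointly normal with mean zero and variance matrix $S\Omega$.
\end{Theo}

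\begin{Cor} \label{cor:car}
Let $n\ge2$ and $0<\beta<1/(2n)$. A stationary field on $\mathbb Z^n$ with finite moments of all orders, for which $E(X_i\mid X_{-i})$ is $\beta$ times the sum over the nearest neighbours of $i$, is a scale mixture of normal fields. If it is ergodic, it is normal.
\end{Cor}

The conclusion fails for $n=1$, as a symmetric two-state Markov chain shows. In higher dimensions, the normality assumed in the auto-normal schemes of Besag (1974) is, given finite moments, a consequence of their linear conditional means. By Lemma \ref{lem:cycle}, any planar graph with positive coefficients and a cycle of length at least five also contains a core.

\section{Sampling from finite co-exchangeable populations \label{sec:coex}}

\subsection{The model}

In the model of Shaw and Goldstein (2017) there are $g_0$ groups. Group $g$ has $m_g$ individuals, with measurement vectors $\mathcal C_{gi}$. The specification is $Var(\mathcal C_{gi})=\gamma_gD$ and, for distinct individuals, $Cov(\mathcal C_{gi},\mathcal C_{hj})=\alpha_{gh}C$, where $A=(\alpha_{gh})$, $C$ and $D$ are positive definite. Their canonical variables are $W_{gti}=U_t^T\mathcal C_{gi}$, where $U^TCU=I$ and $U^TDU=diag(\phi_t^{-1})$. Variables with different $t$ are uncorrelated, and
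\[
Cov(W_{gti},W_{htj})=\alpha_{gh}+r_{gt}1_{\{(g,i)=(h,j)\}},\qquad r_{gt}=\gamma_g\phi_t^{-1}-\alpha_{gg}.
\]
We suppose that the residual variances $r_{gt}$ are positive. We call $A$ irreducible if no ordering of the groups makes it block diagonal.

\begin{Cor} \label{cor:coex}
Let $g_0\ge2$, let $A$ be irreducible, let every $m_g\ge2$, and let $p=\sum_gm_g\ge5$. Consider any distribution with this specification under which, for every sample of individuals, the adjusted expectations of the finite population means equal their conditional expectations. Then, for each $t$, the $p$ centred quantities $W_{gti}$ are exact and satisfy the hypotheses of Theorem \ref{theo:main} with $|K|\le6$. In particular, they are elliptical to every order $d\le p-3$ for which their moments are finite.
\end{Cor}

If $A$ is reducible, the corollary applies separately to each block which meets its conditions. A group which forms a block by itself is different: each canonical variable, taken alone, has an exact P\'olya urn model with any marginal shape. It is therefore the borrowing of information between groups that forces normal moments. The number of moments forced depends on the \emph{total} population size, so many small groups have the same effect as a few large ones.

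\subsection{Examination data example}

In the example of Shaw and Goldstein (2017), three markers share 355 scripts, and $A$ has unit diagonal and off-diagonal entries $0.85$. One canonical variable is proportional to the difference between the marks on two questions, each marked out of six. With whole marks this difference has at most 13 values.

Taking $d=26$ in Theorem \ref{theo:rate}, we find that no distribution for such marks reproduces the examiner's adjusted expectations. The same is true for any total of 29 or more scripts, provided each marker has at least two. Had the markers been uncorrelated, an exact model for this variable would exist for any number of scripts. The examiner's adjustments remain the best linear predictions. However, under every full specification consistent with his beliefs, there is a sample for which a non-linear prediction has strictly smaller mean squared error.

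\section{Concluding remarks}

The familiar non-normal cases of exactness rest on special variance matrices, such as those of an exchangeable group or a Markov chain. Once a core is present, a second-order specification and linear prediction together fix the shape of the distribution, up to a common scale, with an accuracy governed by the size of the collection.

Our results have three limitations. They use higher moments, and we do not know whether Theorem \ref{theo:inf} holds with second moments alone. For sparse graphs a core is sufficient, but we have not classified the exceptions. Finally, Corollary \ref{cor:coex} treats the canonical variables one at a time and does not determine their joint distribution.

\section*{Appendix}

\proofof{Lemma \ref{lem:poly}} We have $z_i=\omega_{ii}\{X_i-E_{X_{-i}}(X_i)\}$, and each residual $y-E_{X_T}(y)$ is a linear combination of the $z_j$, $j\notin T$. This gives the first part. For $F(y)=E(y^k)$ we have $\partial_{z_i}F(y)=kE(z_iy^{k-1})$, which vanishes on $z_i^\perp=\langle X_{-i}\rangle$. This gives the second part.

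For the third, use coordinates in which $\Sigma=I$, and let $F$ be admissible, non-radial and homogeneous of degree $\kappa$. Let $g$ be a smooth, spherically symmetric density with compact support. The Fourier transform of $q=F(\partial)g$ is a constant multiple of $F\hat g$, and so satisfies (\ref{eq:adm}). Hence $z_iq$ integrates to zero against every bounded function of $X_{-i}$. Adding a small multiple of $q$ to the normal density therefore gives an exact density. Moments below order $\kappa$ are unchanged, and $E(y^\kappa)$ changes by a non-zero multiple of $F(y)$. \done

\proofof{Lemma \ref{lem:cycle}} Condition (a) is clear. An irreducible positive definite matrix with non-positive off-diagonal entries has an entrywise positive inverse, which gives (b). If $i$ and $l$ are not adjacent, let $j$ and $k$ be their successors on the cycle. Then $\omega_{ij}\omega_{kl}\ne0=\omega_{il}\omega_{kj}$, which gives (c).

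Suppose that $K$ is of root type, and rescale the $z_j$ by positive factors so that all coefficients of the $f_a$ are $0$ or $\pm1$. First suppose that no two vectors share two of the $f_a$. A shared $f_a$ must then have opposite signs, so each $f_a$ occurs in at most two vectors. Every vector has at least two neighbours, so it involves two $f_a$, both shared. The vectors then sum to zero, contrary to independence.

Otherwise we may take $z_1=f_1+f_2$ and $z_2=f_1-f_2$. No other vector involves both $f_1$ and $f_2$. By the sign condition, any other vector adjacent to $z_1$ or $z_2$ involves $-f_1$. By (a) there are two such vectors, $z_3$ and $z_4$. Since $(z_3,z_4)\le0$, they equal $-f_1\pm f_3$. Thus $z_1+z_2+z_3+z_4=0$, which is again impossible. \done

\medskip
The proof of Theorem \ref{theo:main} needs some terminology. All polynomials below are homogeneous. Let $w\ne0$ and $u=(w,y)$.
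\begin{itemize}
\item A polynomial is \emph{zonal} about $w$ if it is a polynomial in $u$ and $R$.
\item $F$ \emph{splits} along $w$ if $\partial_wF$ is zonal about $w$. By integration along $w$, this is equivalent to
\begin{equation}
F=\psi(u,R)+G, \label{eq:split}
\end{equation}
where $G$ is a polynomial on $w^\perp$, extended to be constant along $w$.
\item $F$, of degree $d$, is \emph{pure} along $w$ if $\partial_w(F-F^*)$ is a multiple of $u^{d-1}$ for some radial $F^*$.
\item $J$ is \emph{rigid} if every polynomial which is admissible for $J$ and splits along some direction is radial.
\end{itemize}

We use two observations. First, $\kappa(J)\ge3$ for connected $J$. Indeed, an admissible linear form vanishes. The matrix of an admissible quadratic form has each $z_j$ as an eigenvector, and non-orthogonal eigenvectors have equal eigenvalues.

Secondly, let $F$ be admissible for $J\cup\{i\}$, and let $e$ be a unit normal to $V_J$ in $V_{J\cup\{i\}}$. Expand
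\begin{equation}
F(y+ue)=\sum_au^aF_a(y),\qquad y\in V_J. \label{eq:slice}
\end{equation}
Each $F_a$ is admissible for $J$, because $e$ is orthogonal to every $z_j$, $j\in J$. If $\deg F\le\kappa(J)$, then $F_a$ is radial for $a\ge1$, so $F$ splits along $e$.

\begin{Lem} \label{lem:transfer}
In dimension at least three, let $F$ have the form (\ref{eq:split}) with $|w|=1$. Suppose that $\partial_zF=0$ on $z^\perp$, where $z=\lambda w+\bar z$ and $0\ne\bar z\in w^\perp$.

1. If $\lambda=0$, then $\partial_zG=0$ on $z^\perp$.

2. If $\lambda\ne0$, then $G$ splits along $\bar z$ within $w^\perp$. If $G$ is pure along $\bar z$ there, then $F$ is pure along $w$. If $G$ is radial there, then $F$ is radial.
\end{Lem}

\proofof{Lemma \ref{lem:transfer}} On $z^\perp$ we have $\partial_zR=0$, so $\lambda\psi_u+\partial_{\bar z}G=0$. This proves the first part. If $\lambda\ne0$, take any $y\in w^\perp$ and put $s=-(\bar z,y)/\lambda$. Then $y+sw\in z^\perp$, and so
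\begin{equation}
\partial_{\bar z}G(y)=-\lambda\psi_u(s,s^2+|y|^2). \label{eq:transfer}
\end{equation}
Thus $G$ splits along $\bar z$. A radial polynomial on $w^\perp$ is a polynomial in $R-u^2$, and may be moved from $G$ into $\psi$. After this move, the left side of (\ref{eq:transfer}) is a multiple of $s^{d-1}$ in the pure case, and zero in the radial case. Since $\dim w^\perp\ge2$, the functions $s$ and $s^2+|y|^2$ are algebraically independent. Hence $\psi_u$ is a multiple of $u^{d-1}$, or zero, respectively. \done

\begin{Lem} \label{lem:two}
In dimension at least three, a polynomial of degree $d\ge4$ which splits along two linearly independent directions is pure along each.
\end{Lem}

\proofof{Lemma \ref{lem:two}} Take unit directions $w_1,w_2$, and put $\rho=(w_1,w_2)$ and $u_i=(w_i,y)$. Write $\partial_{w_1}F=P(u_1,R)$ and $\partial_{w_2}F=Q(u_2,R)$. Equality of mixed derivatives gives
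\begin{equation}
\rho P_u(u_1,R)+2u_2P_R(u_1,R)=\rho Q_u(u_2,R)+2u_1Q_R(u_2,R). \label{eq:mixed}
\end{equation}
Here $u_1$, $u_2$ and $R$ are algebraically independent. The right side is affine in $u_1$, so $P_R$ is affine in $u_1$. For even $d$ it follows that $P=au_1^{d-1}+bu_1R^{d/2-1}$, and $F$ is pure along $w_1$. For odd $d$ it follows that $P=au_1^{d-1}+bR^{(d-1)/2}$, and similarly for $Q$. As $d\ge5$, the monomial $u_2R^{(d-3)/2}$ occurs only on the left of (\ref{eq:mixed}), so $b=0$. \done

\begin{Lem} \label{lem:power}
Let $J$ be connected. If a non-radial polynomial of degree $d\ge3$ is admissible for $J$ and pure along some direction, then $J$ is of root type.
\end{Lem}

\proofof{Lemma \ref{lem:power}} After subtracting a radial polynomial, we have an orthogonal decomposition $V_J=V'\oplus V''$ with
\[
F(y'+y'')=\sum_ac_ay_a^d+G(y''),
\]
where the $y_a$ are orthonormal coordinates on $V'\ne0$. Choose $V'$ of maximal dimension. If $V''\ne0$, connectedness gives a vector $z_j=z'+z''$ with both components non-zero. Apply (\ref{eq:adm}) at $y''-(z'',y'')z'/|z'|^2$. It shows that $\partial_{z''}G(y'')$ is a multiple of $(z'',y'')^{d-1}$. We could then add $z''$ to $V'$, a contradiction. So $F=\sum_ac_ay_a^d$.

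Let $z_j$ have coordinates $z_{ja}$ and support $I_j$. Then $\sum_ac_az_{ja}y_a^{d-1}=0$ on $z_j^\perp$. For distinct $a,b\in I_j$, take $y_a=1/z_{ja}$ and $y_b=-1/z_{jb}$, with the other coordinates zero. This shows that $|c_a||z_{ja}|^{2-d}$ is constant on $I_j$. Supports of adjacent vectors meet, together they cover all coordinates, and $F\ne0$. Hence every $c_a$ is non-zero.

If $I_j$ had three elements, we could give $z_{ja}y_a$ the values $1,1,-2$ on them and obtain $\pm1\pm1\pm2^{d-1}=0$, which is false. Thus $|I_j|\le2$. Take $f_a$ to be the $a$th coordinate vector multiplied by $|c_a|^{1/(d-2)}$. \done

\begin{Lem} \label{lem:core}
A core $K$ is rigid, and $\kappa(K)\ge4$.
\end{Lem}

\proofof{Lemma \ref{lem:core}} Write $\Omega_K^{-1}=(s_{ij})$. The vectors $x_i=\sum_js_{ij}z_j$ form the basis of $V_K$ dual to the $z_j$, and $(x_i,x_j)=s_{ij}$.

Let $F$ be an admissible cubic. By (a) and the two observations above, $F$ splits along each $x_i$, say $2\partial_{x_i}F=a_i(x_i,y)^2+b_iR$. Equality of mixed derivatives gives $b_j=a_is_{ij}$ for $i\ne j$. By the block inverse formula, the submatrices with rows $I$ and columns $K\setminus I$ have the same rank in $\Omega_K$ and $\Omega_K^{-1}$. So (c) gives distinct $i,j,k,l$ for which $(s_{ij},s_{il})$ and $(s_{kj},s_{kl})$ are linearly independent. Their multiples by $a_i$ and $a_k$ both equal $(b_j,b_l)$. Hence $a_i=a_k=0$ and $b_i=a_ks_{ki}=0$. Thus $\partial_{x_i}F=0$, and Lemma \ref{lem:power} with (d) gives $F=0$. This proves $\kappa(K)\ge4$.

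Now let $F$ be admissible, of degree at least four, and of the form (\ref{eq:split}). By Lemma \ref{lem:power} and (d), it suffices to show that $F$ is pure along $w$. Let $N=\{j\in K:(w,z_j)\ne0\}$, and let $\bar z_j$ be the projection of $z_j$ on $w^\perp$. If two of the $\bar z_j$, $j\in N$, are linearly independent, Lemmas \ref{lem:transfer} and \ref{lem:two} give the result.

Otherwise the $z_j$, $j\in N$, lie in a plane containing $w$, so $|N|\le2$. No vertex is isolated, so $w'=\bar z_j\ne0$ for some $j\in N$. By Lemma \ref{lem:transfer}, $G$ splits along $w'$ and satisfies (\ref{eq:adm}) for each $z_k$, $k\notin N$. The set
\[
N'=\{k\in K\setminus N:(w',z_k)\ne0\}
\]
consists of the neighbours of $N$, so $|N'|\ge2$ by (a).

We claim that two of the projections of the $z_k$, $k\in N'$, orthogonal to $w'$ are linearly independent. If not, then $|N'|=2$ and $w'\in V_{N'}$. When $|N|=2$ we also have $w'\in V_N$, contrary to independence. When $N=\{j\}$, the vector $w$ is a multiple of $x_j$, so $x_j\in V_{N\cup N'}$. Row $j$ then has at most two non-zero off-diagonal entries in each of $\Omega_K$ and $\Omega_K^{-1}$, contrary to (b). This proves the claim.

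Write $G$ as a zonal polynomial about $w'$ plus a polynomial $G'$ on $\{w,w'\}^\perp$, a space of dimension at least three. By Lemma \ref{lem:transfer}, $G'$ splits along the two projections. By Lemma \ref{lem:two} it is pure along them. Two further uses of Lemma \ref{lem:transfer} show that $G$ is pure along $w'$, and then that $F$ is pure along $w$. \done

\proofof{Theorem \ref{theo:main}} Let $J\supseteq K$ be rigid, and let $i\notin J$ have a neighbour in $J$. We show that $J'=J\cup\{i\}$ is rigid and that
\begin{equation}
\kappa(J')\ge\kappa(J)+1. \label{eq:step}
\end{equation}
With $e$ as in (\ref{eq:slice}), write $z_i=\lambda e+\bar z$. Independence gives $\lambda\ne0$, and adjacency gives $\bar z\ne0$.

Let $F$ be admissible for $J'$ and split along $w=w_0+\mu e$, where $w_0\in V_J$. If $w_0=0$, the polynomial $G$ in (\ref{eq:split}) is admissible for $J$ and splits along $\bar z$, by Lemma \ref{lem:transfer}. So $G$ is radial, and by the same lemma $F$ is radial.

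If $w_0\ne0$, the coefficient of $u^a$ in $\partial_wF$ is $\partial_{w_0}F_a+\mu(a+1)F_{a+1}$. It is zonal about $w_0$, because $\partial_wF$ is a polynomial in $(w_0,y)+\mu u$ and $|y|^2+u^2$. So if $F_{a+1}$ is radial, then $F_a$ splits along $w_0$ and is radial by rigidity. By descending induction every $F_a$ is radial. Thus $F$ splits along $e$, and the first case applies.

Hence $J'$ is rigid. Every polynomial admissible for $J'$ of degree at most $\kappa(J)$ splits along $e$, which proves (\ref{eq:step}). Start from Lemma \ref{lem:core} and add the other $p-|K|$ vertices, each adjacent to an earlier one. Lemma \ref{lem:poly} completes the proof. \done

\proofof{Theorem \ref{theo:sharp}} Use the coordinates $t_i=(z_i,y)$, in which $\partial_{z_i}=\sum_j\omega_{ij}\partial/\partial t_j$.

1. Let $k$ be the common neighbour, and put
\[
F=\Big\{\prod_{i\notin K}\Big(1-\frac{\omega_{ik}}{\omega_{ii}}t_i\frac{\partial}{\partial t_k}\Big)\Big\}\ t_k^{p-|K|}\prod_{j\in K}t_j^2 .
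\]
Condition (\ref{eq:adm}) holds for $i\notin K$ by construction, and for $j\in K$ because $t_j^2$ divides $F$. This polynomial is non-zero and vanishes on a hyperplane, so it is not radial. Its degree is $p+|K|$.

2. Let
\[
F=\Big(\prod_jt_j^2\Big)\Big(\sum_j\frac{\omega_{jj}}{t_j^2}-2\sum_{j<k}\frac{\omega_{jk}}{t_jt_k}\Big).
\]
Modulo $t_i^2$ this equals $(\prod_{j\ne i}t_j^2)(\omega_{ii}-2t_i\sum_{j\ne i}\omega_{ij}/t_j)$, from which (\ref{eq:adm}) follows. It vanishes when $t_1=t_2=0$, so it is not radial, and $\kappa\le2p-2$.

For almost every $\Omega$, each set of five indices is a core and no $\Omega_J^{-1}$ has a zero entry. We show by induction that $\kappa(J)\ge2|J|-9$ for $|J|\ge8$. Theorem \ref{theo:main} gives the case $|J|=8$. For larger $J$, by (\ref{eq:step}) it remains to treat an admissible $F$ of degree $2|J|-10=2n+2$, where $n\ge3$.

Let $e_i$ be a unit normal to $V_{J\setminus\{i\}}$ in $V_J$, and put $u_i=(e_i,y)$. By (\ref{eq:slice}) and induction, $\partial_{e_i}^2F=P(u_i,R)$ for some $P=P^{(i)}$, which is even in $u_i$. For $j\ne i$ we have $\rho=(e_i,e_j)\ne0$ and
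\[
\partial_{e_j}^2\partial_{e_i}^2F=\rho^2P_{uu}+2P_R+4\rho u_jP_{uR}+4u_j^2P_{RR}.
\]
By symmetry this has degree at most two in $u_i$. The coefficient of $u_j$ excludes from $P$ all terms $u_i^aR^b$ with $a\ge4$ and $b\ge1$. The terms free of $u_j$ then exclude $u_i^{2n}$. So $P^{(i)}=a_iu_i^2R^{n-1}+b_iR^n$. Comparing coefficients of $u_i^2u_j^2$ gives $a_i=a_j$, and by subtracting a multiple of $R^{n+1}$ from $F$ we make all $a_i$ zero. The coefficient of $u_j^2$ then gives $b_i=0$.

Thus $F$ is multilinear in the $t_i$. Take any set $I\subseteq J$ of $2n+1$ indices. On the subspace where $t_j=0$ for all $j\notin I$, $F$ vanishes. So do its normal derivatives, by (\ref{eq:adm}), and hence so does its gradient. The coefficient of $t_j\prod_{i\in I}t_i$ is therefore zero for each $j\notin I$, and $F=0$.

3. If all tetrads vanish, rescale the $z_i$ so that $\omega_{23}$ and all $\omega_{1j}$, $j\ne1$, have a common value $\epsilon$. The tetrad equations then give $\omega_{ij}=\epsilon$ for all $i\ne j$. Let $s$ be the linear form with $\partial_{z_i}s=-\epsilon$ for all $i$. For $j\ne i$ we have $\partial_{z_j}\{t_i(t_i+2s)\}=2\epsilon s$, which is symmetric in $i$ and $j$. So there is a cubic with $\partial_{z_i}F=t_i(t_i+2s)$ for all $i$, and it is admissible.

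Now fix a set $T$ of four indices with a non-zero tetrad, and suppose that $J\supseteq T$ is of root type. The supports of its vectors meet in pairs, and they span at least four dimensions, so they have a common element $f_0$. Each $z_k$ is then a multiple of $f_0$ or of some $f_0\pm f_a$. The non-zero tetrad forces a pair $i,j\in T$ to be multiples of $f_0+f_1$ and $f_0-f_1$. By independence, each of the other vectors involves its own further $f_a$. Hence:
\begin{itemize}
\item[$(*)$] $f_0$ is parallel to $z_i/|z_i|\pm z_j/|z_j|$, and, apart from the pair $i,j$, the projections of the $z_k$, $k\in J$, on $f_0^\perp$ are mutually orthogonal.
\end{itemize}
Conversely, $(*)$ implies that $J$ is of root type.

If the whole set is of root type, the $f_a$ used form an orthogonal basis of $\langle X\rangle$. In the corresponding orthonormal coordinates, $\sum_a|f_a|^2y_a^4$ is admissible and non-radial. If it is not, then each of the twelve choices of pair and sign in $(*)$ is violated by some two indices. Add these indices to $T$, with one more if needed to reach five. The resulting set has at most 28 elements and is not of root type. Its graph is complete, so it is a core, and Theorem \ref{theo:main} gives $\kappa\ge p-24$. \done

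\proofof{Theorem \ref{theo:rate}} Let $\Theta$ be uniform on the unit sphere in $\mathbb R^p$, independently of $X$, and put $y^*=(pS)^{1/2}\Theta_1$. This has the distribution of $\Theta^T\Sigma^{-1/2}X$. By Theorem \ref{theo:main}, $y$ and $y^*$ have the same moments up to order $d$. If $y$ took at most $d/2$ values, the square of a non-zero polynomial vanishing on them would have expectation zero under $y^*$. This is impossible, since $y^*$ has unit variance and no atom except possibly at zero.

We use the smoothing kernel of Bohman (1960). Let $\eta$ have density proportional to the squared Fourier transform of $\cos(\pi t)1_{\{|t|\le1/2\}}$. Its variance is $\pi^2$, and its characteristic function vanishes outside $[-1,1]$. For $f$ with Lipschitz constant one, put $f_B(x)=Ef(x+\eta/B)$. Then $|f-f_B|\le\pi/B$. Also $f_B'$ is bounded by one and has spectrum in $[-B,B]$, so Bernstein's inequality gives $|f_B^{(d)}|\le B^{d-1}$. By Taylor's theorem,
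\[
|Ef(y)-Ef(y^*)|\ \le\ \frac{2\pi}{B}+\frac{2B^{d-1}\|y\|_d^d}{d!}.
\]
Take $B=d/(e\|y\|_d)$ and use $d!\ge(d/e)^d$. The right side is at most $2e(\pi+1)\|y\|_d/d\le23\|y\|_d/d$.

Finally, realise $\xi$ as $\chi\Theta_1$, where $\chi^2$ is an independent chi-squared variable on $p$ degrees of freedom. Then
\[
E|y^*-S^{1/2}\xi|\le E|1-\chi p^{-1/2}|\le E|1-\chi^2/p|\le(2/p)^{1/2}.
\]
\done

\proofof{Theorem \ref{theo:lattice}} Start with the spherical density proportional to the squared Fourier transform of $(1-|t|^2)_+^p$. Its characteristic function vanishes for $|t|\ge2$. The density is $O(|x|^{-3p-1})$, and its radius $r$ has density proportional to $J_{3p/2}(r)^2r^{-2p-1}$, where $J_\nu$ is the Bessel function. For $0<\lambda<2\nu+1$, see Watson (1944, Section 13.41),
\[
\int_0^\infty J_\nu(r)^2r^{-\lambda}\,dr=\frac{\Gamma(\lambda)\,\Gamma(\nu+\frac{1-\lambda}2)}{2^\lambda\,\Gamma(\frac{1+\lambda}2)^2\,\Gamma(\nu+\frac{1+\lambda}2)}.
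\]
It follows that, for $0\le k<p$,
\[
\frac{E(r^{2k+2})}{E(r^{2k})}=\frac{2p-2k}{2p-2k-1}\Big(\frac p2+k\Big)\Big(\frac{5p}2-k\Big)\le\frac{9p^2}2 .
\]
In particular $5p^2/4\le E(r^2)\le3p^2/2$.

Transform linearly to an elliptical density $f$ with variance $\Sigma$. Then $S=r^2/E(r^2)$ satisfies $E(S^k)\le4^k$ for $k\le p$. Since $E(\Theta_1^{2k})\le(2k/p)^k$, the stated moment bounds hold for $f$. Its characteristic function $\varphi$ depends only on $t^T\Sigma t$ and vanishes when $t^T\Sigma t\ge6p$. On its support, $|t_i|\le(6p\,\omega_{ii})^{1/2}\le6/h_i<2\pi/h_i$.

Place mass $f(x)\prod_ih_i$ at each lattice point $x$. By Poisson summation, the Fourier transform of this measure is a sum, with constant coefficients, of the translates of $\varphi$ by $(2\pi k_1/h_1,\ldots,2\pi k_p/h_p)$, $k\in\mathbb Z^p$. Near the origin it equals $\varphi$. So the measure is a probability with the same moments as $f$ up to order $2p$. Near $t_i=0$ only translates with $k_i=0$ contribute, and each is annihilated on that hyperplane by $\sum_j\omega_{ij}\partial/\partial t_j$. Hence $E(z_i\mid X_{-i})=0$.

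In the case of equality, $\sigma_{ii}^{-1/2}X_i$ lies on a lattice of spacing $h$, where $h^2=6/(p\,\sigma_{ii}\omega_{ii})\le2$. The Paley--Zygmund inequality gives $P(S\ge1/2)\ge1/64$. A normal variable with standard deviation at least $h/2$ has mean distance from this lattice at least a fixed multiple of $h$. Take the distance to the lattice as the test function. \done

\proofof{Theorem \ref{theo:inf}} Introduce formal vectors $z_i$ with Gram matrix $\Omega$. For a finite combination $y=\sum_ja_jz_j$, put $Z(y)=\sum_ja_jZ_j$. The coefficient of $X_i$ in $Z(y)$ is $(y,z_i)$. Let $H$ be bounded and measurable with respect to the tail $\sigma$-field of the $X_i$. Then $y\mapsto E\{HZ(y)^d\}$ is admissible for every finite $J$. Taking large connected sets $J$ containing the core, Theorem \ref{theo:main} shows that it is radial. So it vanishes for odd $d$, and for $d=2k$ it equals $c_k(H)(2k-1)!!\,|y|^{2k}$ for some constant $c_k(H)$.

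Enumerate the indices, orthonormalise the $z_i$ in turn to obtain $e_1,e_2,\ldots$, and put $\zeta_j=Z(e_j)$. Taking $H=1$ shows that the $\zeta_j^2$ are second-order exchangeable. Hence $S_n=n^{-1}\sum_{j\le n}\zeta_j^2$ converges in mean square to a limit $S$ (Goldstein, 1986). The $S_n$ are bounded in every $L^q$, so they converge in every $L^q$. Since $\zeta_j$ does not involve $X_1,\ldots,X_{j-1}$, the limit $S$ is tail measurable.

By polarisation, $E(HS_n^k)=c_k(H)E\{(\chi_n^2/n)^k\}$, so $c_k(H)=E(HS^k)$. Now let $H$ range over bounded functions of $S$. Given $S$, each $Z(y)$ has the moments of $N(0,S|y|^2)$, and these determine the distribution. Applying this to all $y$ with rational coefficients proves joint conditional normality. \done

\proofof{Corollary \ref{cor:car}} Let $\Omega=I-\beta N$, where $N$ is the adjacency matrix. By Lemma \ref{lem:cycle} a $2\times3$ rectangle is a core, so Theorem \ref{theo:inf} applies. By stationarity, $X=\sum_{k\ge0}(\beta N)^kZ$ in mean square, and so $X$ is $N(0,S\Omega^{-1})$ given $S$. As $S$ is the spatial average of the $Z_i^2$, it is constant in the ergodic case. \done

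\proofof{Corollary \ref{cor:coex}} Sample every individual but one. The hypothesis then says that the conditional expectation of the remaining $W_{gti}$ is its adjusted expectation. This involves only variables with the same $t$. By the tower property and Lemma \ref{lem:poly}, the centred $W_{gti}$ are exact.

Fix $t$, write $r_g=r_{gt}$, and put $H=\{A^{-1}+diag(m_g/r_g)\}^{-1}$. By the Woodbury formula, the entry of $\Omega$ for distinct individuals in groups $g$ and $h$ is $-H_{gh}/(r_gr_h)$. The matrix $H$ is positive definite, and it is irreducible because $A$ is. So the graph is connected.

If some $m_g\ge3$, let $K$ consist of three individuals from that group and two from a group $h\ne g$ with $H_{gh}\ne0$. Otherwise $g_0\ge3$, and we take two individuals from each of three groups which are connected in the graph of $H$. In both cases (a) holds, and each vertex has at least three neighbours, which gives (b). Two individuals from each of two linked groups have the tetrad $(H_{gg}H_{hh}-H_{gh}^2)/(r_gr_h)^2>0$, which gives (c). After changing the sign of one group if necessary, these four satisfy the hypotheses of Lemma \ref{lem:cycle}. They are therefore not of root type, and neither is $K$. \done

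\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=2pt}
\item Astfalck, L., Bird, C. and Williamson, D. (2024). Generalised Bayes linear inference. arXiv:2405.14145.
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \textit{J. R. Statist. Soc. B} \textbf{36}, 192--236.
\item Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \textit{Ann. Statist.} \textbf{1}, 353--355.
\item Bohman, H. (1960). Approximate Fourier analysis of distribution functions. \textit{Ark. Mat.} \textbf{4}, 99--157.
\item Bryc, W. (2001). Stationary random fields with linear regressions. \textit{Ann. Probab.} \textbf{29}, 504--519.
\item Bryc, W. and Pluci\'nska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. \textit{Sankhy\=a A} \textbf{47}, 166--173.
\item Chalykh, O. A. and Veselov, A. P. (1990). Commutative rings of partial differential operators and Lie algebras. \textit{Comm. Math. Phys.} \textbf{126}, 597--611.
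\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \textit{Ann. Statist.} \textbf{7}, 269--281.
\item Eaton, M. L. (1986). A characterization of spherical distributions. \textit{J. Multivariate Anal.} \textbf{20}, 272--276.
\item Ericson, W. A. (1969). Subjective Bayesian models in sampling finite populations. \textit{J. R. Statist. Soc. B} \textbf{31}, 195--233.
\item Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.
\item Goel, P. K. and DeGroot, M. H. (1980). Only normal distributions have linear posterior expectations in linear regression. \textit{J. Amer. Statist. Assoc.} \textbf{75}, 895--900.
\item Goldstein, M. (1986). Exchangeable belief structures. \textit{J. Amer. Statist. Assoc.} \textbf{81}, 971--976.
\item Goldstein, M. and Wooff, D. A. (2007). \textit{Bayes Linear Statistics: Theory and Methods}. Chichester: Wiley.
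\item Hammersley, J. M. (1967). Harnesses. \textit{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{3}, 89--117.
\item Hardin, C. D. (1982). On the linearity of regression. \textit{Z. Wahrsch. verw. Gebiete} \textbf{61}, 293--302.
\item Hartigan, J. A. (1969). Linear Bayesian methods. \textit{J. R. Statist. Soc. B} \textbf{31}, 446--454.
\item Jewell, W. S. (1974). Credible means are exact Bayesian for exponential families. \textit{ASTIN Bull.} \textbf{8}, 77--90.
\item Kingman, J. F. C. (1986). The construction of infinite collections of random variables with linear regressions. \textit{Adv. Appl. Probab.}, supplement, 73--85.
\item Nguyen, T. T., Rempa{\l}a, G. and Weso{\l}owski, J. (1996). Non-Gaussian measures with Gaussian structure. \textit{Probab. Math. Statist.} \textbf{16}, 287--298.
\item Sergeev, A. N. and Veselov, A. P. (2004). Deformed quantum Calogero--Moser problems and Lie superalgebras. \textit{Comm. Math. Phys.} \textbf{245}, 249--278.
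\item Shaw, S. C. and Goldstein, M. (2017). Bayesian analysis of finite population sampling in multivariate co-exchangeable structures with separable covariance matrices. arXiv:1711.10982.
\item Watson, G. N. (1944). \textit{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press.
\end{list}
\end{document}
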